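# Why Dreaming Hopfield Networks Store More Patterns than Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The dreaming rule sets the couplings of a Hopfield network by ridge regression on the stored patterns. A replica calculation from 1991 predicts a capacity of about 1.07 random patterns per neuron, whereas later work treats one pattern per neuron as the ceiling. In this work, we prove that the capacity exceeds one. For $N$ neurons, $\alpha N$ random binary patterns and sleep time $t$, we show that: (i) if $\alpha\le 1.064-14/t$, every pattern is enclosed by an energy barrier at distance less than $0.0005N$; and (ii) the largest load that can be stored with an error fraction $\delta\to0$ is $1+(1+o(1))/(2\log(1/\delta))$. We further show that the dynamics correct adversarial errors up to and slightly beyond load one, and we determine the exponent of the error that remains. Finally, we prove that below load one, a long enough sleep lifts every state that is far from the patterns above them in energy.

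## 1. Introduction

Associative memories recover stored data from corrupted cues, and the Hopfield network is their basic model (Hopfield, 1982). Its usefulness depends on how many patterns the learning rule can store before they interfere with each other. This is measured by the load $\alpha$, the number of patterns per neuron.

Classical work centers on two closed-form rules. The Hebb rule stores order $N/\log N$ random patterns exactly (McEliece et al., 1987). If a small fraction of errors is allowed, its predicted capacity is $\alpha\approx0.138$ (Amit et al., 1985). The projection rule stores linearly independent patterns exactly (Personnaz et al., 1985; Kanter & Sompolinsky, 1987). However, it cannot pass $\alpha=1$, because the projection becomes the identity once the patterns span the space.

A third rule interpolates between the two. Dotsenko et al. (1991) studied it with the replica method and predicted that its capacity rises from $0.14$ to about $1.07$. Fachechi et al. (2019) obtained the same couplings, up to scale, from a model of sleep, and called the result a *dreaming* network. They describe it as saturating a bound of $\alpha=1$ for symmetric networks.

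Both accounts rest on the replica-symmetric ansatz. To our knowledge, it has not been proved that a finite sleep time gives storage at loads close to one. Nor has it been decided whether the predicted excess over one is real or an artifact of the ansatz.

In this work, we settle both questions. We prove a closed-form lower bound on the energy of every state in terms of its distance from a pattern. The bound holds for binary patterns at every load and every sleep time. It gives an energy barrier around all patterns whenever $\alpha\le1.064-14/t$.

We further show that one noise-to-signal ratio $\nu$ governs retrieval. When $\nu$ is small, the dynamics reduce a polynomially small fraction of adversarial errors to $\exp(-(1+o(1))/(2\nu))$, and this exponent cannot be improved. As a consequence, we obtain the sharp asymptotics of the capacity at small error. Finally, we prove an energy gap for spurious states at every load below one.

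## 2. Additional Related Work

**Rigorous capacity bounds.** Newman (1988) defined storage through energy barriers and proved it for the Hebb rule up to $\alpha\approx0.056$. Later improvements include the value $0.113$ of Feng et al. (2001). Komlós & Paturi (1988) proved error correction at small linear loads, and Loukianova (1997) proved lower bounds on the residual error. Closest to our method, Stojnic (2024) used Gaussian duality to obtain about $0.129$ for Hebbian barriers. Our energy bound yields this value as $t\to0$. Couplings found by iterative optimization have also been studied (Gardner, 1988; Hillar et al., 2012), but those results do not apply to a prescribed rule.

**Theory of dreaming networks.** Agliari et al. (2019) rederived the replica equations by interpolation, still under replica symmetry. Agliari et al. (2024) computed the spectrum of the couplings and used it to estimate the effect of one update. In contrast, our bounds hold for all states simultaneously and use no ansatz.

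**Gaussian comparison and universality.** We use the inequality of Gordon (1988) and the Lindeberg method, as in Korada & Montanari (2011). Separating the large coordinates of a vector before passing to Gaussian entries is an idea of Oymak & Tropp (2018). Here the large coordinates describe mixtures of patterns, and we control their effect by convex ordering. Our treatment of spurious states combines a net argument in the style of Rudelson & Vershynin (2009) with the argument of Friedgut et al. (2002).

## 3. Problem Formulation and Background

Let $\Xi\in\{\pm1\}^{N\times P}$ have independent uniform entries, where $P=\lfloor\alpha N\rfloor$. Its columns $\xi^1,\dots,\xi^P$ are the patterns. The load $\alpha>0$ and the sleep time $t>0$ are fixed while $N\to\infty$. Limits in $\alpha$ or $t$ are always taken afterwards. We write $\beta=1/t$, and "w.h.p." means with probability tending to one.

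### 3.1. The Dreaming Rule as Ridge Regression

Let $M=\Xi\Xi^\top/N$ and $R=(M+\beta I)^{-1}$. The dreaming couplings are
$$
J=\frac{1+t}{N}\,\Xi\Big(I+\frac tN\Xi^\top\Xi\Big)^{-1}\Xi^\top=(1+\beta)(I-\beta R).
$$
They tend to the Hebb rule as $t\to0$ and to the projection rule as $t\to\infty$.

An update of neuron $i$ replaces $\sigma_i$ by the sign of $\sum_{j\ne i}J_{ij}\sigma_j$, and keeps $\sigma_i$ in case of a tie. A *run* updates one neuron at a time, in any order that visits every neuron infinitely often. Up to an increasing affine map, the Hopfield energy $-\frac12\sigma^\top J\sigma$ of a state $\sigma\in\{\pm1\}^N$ equals $Q(\sigma)$, where
$$
Q(y)=\frac{y^\top Ry}{N}=\min_{v\in\mathbb R^P}\Big\{\frac tN\|y-\Xi v\|^2+\|v\|^2\Big\}.\tag{1}
$$
Thus the energy of a state is the cost of its ridge regression on the patterns. Every flip lowers $Q$, so every run ends at a fixed point.

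### 3.2. Storage with Errors

We use the definition of Newman (1988).

**Definition 3.1.** The network *stores load $\alpha$ with radius $\delta\in(0,\frac12)$* if there is $\gamma>0$ such that, w.h.p., $Q(\sigma)\ge Q(\xi^\mu)+\gamma$ for every $\mu$ and every $\sigma$ at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\mu$.

If $\sigma$ is within distance $\rho N$ of $\xi^\mu$, then
$$
|Q(\sigma)-Q(\xi^\mu)|\le4\|R\|\sqrt\rho\le4t\sqrt\rho.\tag{2}
$$
Hence, under Definition 3.1, a run that starts with a small enough constant fraction of errors cannot cross the barrier. It ends within $\delta N$ of the pattern.

### 3.3. Limiting Quantities

Let $x=x(\alpha,t)$ be the unique positive solution of
$$
\alpha=(1+x)(1-\beta/x),\tag{3}
$$
whose right side is increasing in $x$. Define
$$
\lambda=\frac1x,\qquad m=\frac1{1+x},\qquad \nu=\frac{\alpha x^2}{(1+x)^2-\alpha}.
$$
We will see that $\lambda$ is the limit of $R_{ii}$ and $m$ is the limit of $Q(\xi^\mu)$. The number $\nu$ is the noise-to-signal ratio of the input to a neuron when the state is a pattern.

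Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $\delta=\bar\Phi(\tau)$, put $w(\delta)=2\varphi(\tau)$, with $w(0)=w(1)=0$. Given $d\in(0,1)$, we write $\alpha'=\alpha/(1-d)$. The values of $x,\lambda,m,\nu$ at $(\alpha',t)$ are denoted by $x',\lambda',m',\nu'$.

## 4. Dreaming Boosts Capacity

We first bound the energy around a pattern and deduce storage beyond load one. We then turn to error correction and to spurious states. All proofs are in the Appendix.

### 4.1. The Energy around a Pattern

**Theorem 4.1.** Fix $\alpha,t,\eta>0$, $d\in(0,2/\pi]$ and $\kappa\in[0,1]$. W.h.p., for every $\mu$ and every state $\sigma$, with $\delta N$ the Hamming distance from $\sigma$ to $\xi^\mu$,
$$
Q(\sigma-\kappa\xi^\mu)\ge B_\kappa(\delta)-\eta,
$$
where
$$
B_\kappa(\delta)=4\lambda'\delta(1-\delta)+m'(1-2\delta-\kappa)^2-\lambda'm'\,\frac{w(\delta)^2}{d}.
$$

For $\kappa=0$, the bound is
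$$
B_0(\delta)=m'+\lambda'm'\Big[4\delta(1-\delta)-\frac{w(\delta)^2}d\Big].\tag{4}
$$
Intuitively, the first term in the bracket is the cost of flipping a random set of neurons. Choosing the set adversarially gains at most the second term, together with the effect of raising the load from $\alpha$ to $\alpha'$. The parameter $d$ trades these two gains against each other. We use $\kappa=0$ to find barriers and $\kappa=\frac12$ to exclude fixed points.

### 4.2. Provable Storage beyond One Pattern per Neuron

**Theorem 4.2.** The network stores load $\alpha$ with radius $\delta$ whenever, for some $d\in(0,2/\pi]$,
$$
4\delta(1-\delta)>\frac{w(\delta)^2}{d}+\frac{d}{1-d}\,\nu'.\tag{5}
$$
In particular, it stores every load
$$
0<\alpha\le1.064-\frac{14}{t}
$$
with radius $\bar\Phi(3.3)<0.0005$.

Thus the capacity exceeds one for $t\ge220$, and it is at least $1.06$ for $t\ge3500$.

This does not conflict with the failure of the projection rule. For $\alpha>1$, the matrix $J$ does tend to the identity as $t\to\infty$. But updates ignore the diagonal and the overall scale of $J$, so the dynamics follow the correction $-\beta R$. Its noise-to-signal ratio tends to $\alpha-1$, which is small just above load one.

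### 4.3. Dreaming Corrects Errors

A barrier confines a run, but does not show that the run removes errors. The next theorem does.

**Theorem 4.3 (Error Correction).** For every $\alpha_0>0$ and $\eta\in(0,1)$ there is $\nu_0>0$ with the following property. Suppose $\alpha\ge\alpha_0$ and $\nu\le\nu_0$, and let
$$
\delta_1=\exp\Big(-\frac{1-\eta}{2\nu}\Big).
$$
Then the network stores load $\alpha$ with radius $\delta_1$. Moreover, w.h.p., every run that starts within $\nu^{11}N$ of a pattern ends within $\delta_1N$ of that pattern.

The initial errors and the update order may depend on all the patterns. We have not optimized the power $11$. The exponent of $\delta_1$, on the other hand, is sharp. To state this, let
$$
a=(\sqrt\alpha-1)_+^2,\qquad b=(\sqrt\alpha+1)^2,\qquad K=\frac{(b-a)(1+b+\beta)}{a+\beta}.
$$

**Theorem 4.4 (Residual Error).** Let $D_N$ be the Hamming distance from $\xi^1$ to the nearest fixed point. For all $\alpha,t>0$,
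$$
\liminf_{N\to\infty}\frac{\mathbb E D_N}{N}\ge\frac{\bar\Phi(1+\nu^{-1/2})}{1+4K^2/\nu}.
$$
In particular, load $\alpha$ is not stored with any radius smaller than the right side.

**Corollary 4.5 (Sharp Asymptotics).** Let $\delta_*(\alpha,t)$ be the infimum of the radii with which load $\alpha$ is stored. As $t\to\infty$,
$$
\log\frac1{\delta_*(\alpha,t)}\sim
\begin{cases}\dfrac{(1-\alpha)^3}{2\alpha}\,t^2,&0<\alpha<1,\\[2mm] \sqrt t,&\alpha=1.\end{cases}
$$
Let $\alpha_*(\delta)$ be the supremum of the loads that are stored with radius at most $\delta$ for some $t$. As $\delta\to0$,
$$
\alpha_*(\delta)=1+\frac{1+o(1)}{2\log(1/\delta)}.
$$

This reconciles the two accounts in the Introduction. The capacity is larger than one at every positive error tolerance, and it tends to one as the tolerance vanishes.

### 4.4. Dreaming Lifts Spurious States

Sleep is also meant to suppress states that do not correspond to any pattern (Fachechi et al., 2019). We prove this at the level of energy.

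**Theorem 4.6.** For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all $t>0$ and $\delta\in(0,\frac12)$. W.h.p., every state at distance at least $\delta N$ from all of $\pm\xi^1,\dots,\pm\xi^P$ satisfies $Q(\sigma)\ge c_\alpha t\delta$.

By (1), the patterns have energy at most $1$. Therefore, for $t>1/(c_\alpha\delta)$, every global minimum is within $\delta N$ of a pattern or its negative.

## 5. Conclusion

We proved that the dreaming rule stores more random patterns than there are neurons. We also determined its residual error exponent and its capacity at small error. The exact capacity with unrestricted radius remains open: our lower bound tends to $1.064$, while the replica prediction is about $1.07$. In addition, at load $1.06$ we prove a barrier only. Our error-correction theorem covers loads up to $1+c$ for a constant $c>0$ that we have not computed.

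## A. Properties of the Coupling Matrix

**Lemma A.1.** Let $\Delta=(1+x)^2-\alpha$. Then:

1. $\lambda-m=\lambda m$ and $1-\beta\lambda=\alpha m$.
2. $\alpha-1\le\nu\le x\le\Delta$.
3. $0\le x'-x\le\alpha'-\alpha$ and $m-m'\le\lambda'm'\nu'\,d/(1-d)$.
4. $m+\beta\,\partial_\beta m-m^2=\nu m^2$.

*Proof.* Part 1 follows from the definitions and (3).

For part 2, (3) gives $\alpha<1+x$. Hence $\Delta>x(1+x)$ and $\nu<x$. Also, $\alpha x^2-(\alpha-1)\Delta=(x-\alpha+1)^2\ge0$.

For part 3, (3) gives $x'\ge x$, $\;1+\beta/x^2=\Delta/(x(1+x))$, and
$$
d\alpha'=\alpha'-\alpha=(x'-x)\Big(1+\frac\beta{xx'}\Big)\ge(x'-x)\Big(1+\frac{\beta}{x'^2}\Big).
$$
This proves the first claim. It also gives $x'(x'-x)\le d\nu'/m'$. Therefore
$$
\frac{m-m'}{\lambda'm'}=m\,x'(x'-x)\le d\nu'\frac m{m'}.
$$
By part 1, $\alpha m\le\alpha'm'$, so $m/m'\le1/(1-d)$.

For part 4, differentiating (3) gives $\partial_\beta x=(1+x)^2/\Delta$, so $\partial_\beta m=-1/\Delta$. The left side is then $m^2\big(x-\beta(1+x)^2/\Delta\big)$. Substituting $\beta=x(1+x-\alpha)/(1+x)$ gives $\nu m^2$. ∎

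We use two standard facts. The Marchenko–Pastur law gives $\mathbb E\operatorname{tr}R/N\to\lambda$. By Bai & Yin (1993), the spectrum of $M$ lies in $[a-o(1),b+o(1)]$ w.h.p.

**Lemma A.2.** In probability, $\max_\mu|Q(\xi^\mu)-m|\to0$ and $\max_i|R_{ii}-\lambda|\to0$.

*Proof.* By interlacing, deleting a row or column of $\Xi$ changes the resolvent traces below by $O(t)$. The bounded differences inequality therefore gives $\operatorname{tr}R/N\to\lambda$ in probability.

Let $R^{(\mu)}$ be the resolvent without pattern $\mu$, and let $L_\mu=\xi^{\mu\top}R^{(\mu)}\xi^\mu/N$. The Sherman–Morrison formula gives $Q(\xi^\mu)=L_\mu/(1+L_\mu)$. By the Hanson–Wright inequality, $L_\mu$ differs from $\operatorname{tr}R^{(\mu)}/N$ by more than a fixed constant with probability $e^{-\Omega(N)}$. A union bound proves the first claim.

Let $\Xi_i\in\mathbb R^P$ be row $i$, and let $\Xi_{-i}$ consist of the other rows. Put $C_i=\Xi_{-i}^\top\Xi_{-i}/N$. The Schur complement formula gives
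$$
1/R_{ii}=\beta+\beta\,\Xi_i^\top(C_i+\beta I)^{-1}\Xi_i/N.
$$
The matrices $\Xi\Xi^\top$ and $\Xi^\top\Xi$ have the same nonzero eigenvalues. Hence $\beta\operatorname{tr}(C_i+\beta I)^{-1}/N\to\beta\lambda+\alpha-1$, uniformly in $i$. By Hanson–Wright and (3), $1/R_{ii}\to\beta+\beta\lambda+\alpha-1=x$, uniformly in $i$. ∎

## B. The Energy Bound (Proof for Theorem 4.1)

It suffices to prove the bound for $\mu=1$ and for states at distance $\lfloor\delta N\rfloor$, with $\delta\in(0,1)$ fixed and failure probability $e^{-\Omega(N)}$. Indeed, we can then take a union bound over $\mu$ and a finite grid of values of $\delta$. Changing $hN$ coordinates of $\sigma$ changes $Q(\sigma-\kappa\xi^\mu)$ by at most $8t\sqrt h$, and $B_\kappa$ is continuous on $[0,1]$.

Multiplying the rows of $\Xi$ by signs, we may assume that $\xi^1=\mathbf 1$. The other columns form a matrix $X$ of independent uniform signs, with rows $X_i$. Let
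$$
\mathcal Y=\{(1-\kappa)\mathbf 1-2\cdot\mathbf 1_S:\ |S|=\lfloor\delta N\rfloor\}.
$$
By (1), we must bound from below
$$
Q_{\min}=\min_{y\in\mathcal Y,\ s\in\mathbb R,\ v}\Big\{\frac tN\|y-s\mathbf 1-Xv\|^2+s^2+\|v\|^2\Big\}.
$$
Taking $s=0$ and $v=0$ shows that $Q_{\min}\le4t$. Below, $C$ denotes constants depending only on $\alpha,t,\delta$.

### B.1. Discretization

Fix $\varepsilon\in(0,1)$ and take a minimizer. Round $s$ toward zero to a multiple of $\varepsilon$. Round each coordinate of $v$ toward zero to a multiple of $\varepsilon/\sqrt N$. Except with probability $e^{-\Omega(N)}$ we have $\|X\|\le C\sqrt N$, and then rounding raises the objective by at most $C\varepsilon$.

Write the rounded vector as $u+z$, where $u$ keeps the coordinates larger than $N^{-2/5}$ in absolute value. There are at most $4tN^{4/5}$ of them. Let $r$ be the multiple of $\varepsilon$ with $r\le\|z\|<r+\varepsilon$. We call $\theta=(s,u,r)$ the *type*. The number of possible types is $\exp(O(N^{4/5}\log N))$.

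Let $\mathcal Z_\theta$ be the set of grid vectors $z$ that vanish on the support of $u$ and satisfy $\|z\|_\infty\le N^{-2/5}$ and $r\le\|z\|<r+\varepsilon$. A volume bound gives $|\mathcal Y\times\mathcal Z_\theta|\le e^{C_\varepsilon N}$. Define
$$
\Psi_\theta(X)=\min_{y\in\mathcal Y,\,z\in\mathcal Z_\theta}\sum_{i=1}^N\rho_i^2,\qquad \rho_i=y_i-s-\langle X_i,u+z\rangle .
$$
On the event above,
$$
Q_{\min}\ge\min_\theta\Big\{\frac tN\Psi_\theta(X)+s^2+\|u\|^2+r^2\Big\}-C\varepsilon.\tag{6}
$$
All estimates in the next two subsections are uniform in $\theta$.

### B.2. Concentration and Gaussian Replacement

**Lemma B.1.** $\mathbb P\big(\Psi_\theta(X)<\mathbb E\Psi_\theta(X)-\varepsilon N\big)\le e^{-\Omega(N)}$.

*Proof.* Let $\Psi^{(i)}$ be the minimum over the same set with the term $\rho_i^2$ omitted. Choose its minimizer as a function of the rows other than $i$, and let $T_i$ be the value of $\rho_i^2$ there. Then $0\le\Psi_\theta-\Psi^{(i)}\le T_i$.

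Given the other rows, $T_i$ is the square of a bounded constant plus a Rademacher sum of bounded variance. Hence $\mathbb E[e^{T_i/C}\mid X_j,\,j\ne i]\le2$.

Let $\mathcal F_i$ be generated by the first $i$ rows. Since $\Psi^{(i)}$ does not depend on row $i$,
$$
\big|\mathbb E[\Psi_\theta\mid\mathcal F_i]-\mathbb E[\Psi_\theta\mid\mathcal F_{i-1}]\big|\le\mathbb E[T_i\mid\mathcal F_i]+\mathbb E[T_i\mid\mathcal F_{i-1}].
$$
By Jensen's inequality, these martingale differences are conditionally subexponential with a bounded parameter. Bernstein's inequality for martingales completes the proof. ∎

Let $\tilde X$ be obtained from $X$ by replacing the columns outside the support of $u$ with independent standard Gaussian columns.

**Lemma B.2.** $|\mathbb E\Psi_\theta(X)-\mathbb E\Psi_\theta(\tilde X)|=o(N)$.

*Proof.* For $\ell>0$, let
$$
F=-\frac1\ell\log\sum_{y,z}\exp\Big(-\ell\sum_i\rho_i^2\Big),
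$$
so that $|F-\Psi_\theta|\le C_\varepsilon N/\ell$. Let $\langle\cdot\rangle$ be the average over $(y,z)$ with these weights. Let $\langle\cdot\rangle_i$ be the average with the term $\rho_i^2$ omitted.

Take $j$ outside the support of $u$. The first three derivatives of $\sum_k\rho_k^2$ in $X_{ij}$ are $-2\rho_iz_j$, $2z_j^2$ and $0$. Thus
$$
|\partial_{ij}^3F|\le C_\ell N^{-6/5}\langle1+|\rho_i|^3\rangle.
$$
Since $|\rho|^3$ increases and $e^{-\ell\rho^2}$ decreases with $|\rho|$, Chebyshev's association inequality gives
$$
\langle|\rho_i|^3\rangle=\frac{\langle|\rho_i|^3e^{-\ell\rho_i^2}\rangle_i}{\langle e^{-\ell\rho_i^2}\rangle_i}\le\langle|\rho_i|^3\rangle_i.
$$
The weights in $\langle\cdot\rangle_i$ do not depend on row $i$. Suppose $X_{ij}$ is set to $\zeta$ and the other entries are independent signs or standard Gaussians. Then the expectation of the right side is at most $C(1+|\zeta|^3)$.

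Now replace the entries one at a time, and expand $F$ to second order around $X_{ij}=0$. The first two moments agree, so each replacement changes $\mathbb EF$ by at most $C_\ell N^{-6/5}$. There are at most $\alpha N^2$ replacements. The difference in the lemma is therefore at most $C_\ell N^{4/5}+2C_\varepsilon N/\ell$. Divide by $N$, let $N\to\infty$, and then let $\ell\to\infty$. ∎

### B.3. Gaussian Comparison

We use Gordon's inequality in the following form (Gordon, 1988; Thrampoulidis et al., 2015). Let $G,g,h$ be an independent standard Gaussian matrix and vectors. For any finite family of pairs $(y_k,z_k)$ and any $c\in\mathbb R$,
$$
\mathbb P\Big(\min_k\|y_k-Gz_k\|<c\Big)\le2\,\mathbb P\Big(\min_k\big\{\big\|y_k-\|z_k\|g\big\|-\langle h,z_k\rangle\big\}\le c\Big).\tag{7}
$$
This is the Gaussian min-max comparison, with each outer norm written as a maximum over the unit sphere.

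Write $w=w(\delta)$ and $q=1-2\delta-\kappa$, and set
$$
\bar r=\sqrt{r^2+\tfrac\pi2\|u\|^2},\qquad Y=4\delta(1-\delta)+(q-s)^2+\|u\|^2+r^2-2\bar rw.
$$

**Lemma B.3.** $\mathbb E\Psi_\theta(\tilde X)/N\ge\big(\sqrt{Y_+}-r\sqrt\alpha\big)_+^2-C\varepsilon-o(1)$.

*Proof.* Apply (7) conditionally on the columns in the support of $u$. W.h.p., the minimum on its right side is at least
$$
\min_{y\in\mathcal Y}\|y-s\mathbf 1-W\|-r\sqrt{\alpha N}-C\varepsilon\sqrt N,\qquad W=Xu+rg.
$$
The coordinates of $W$ are i.i.d. and symmetric. They have variance $\|u\|^2+r^2$ and bounded fourth moment. By Chebyshev's inequality, w.h.p. and for all $S$,
$$
\frac{\|y-s\mathbf 1-W\|^2}N=4\delta(1-\delta)+(q-s)^2+\|u\|^2+r^2+\frac4N\sum_{i\in S}W_i+o(1).
$$
With $\delta=\bar\Phi(\tau)$, we have
$$
-\sum_{i\in S}W_i\le|S|\,\bar r\tau+\sum_{i=1}^N(-W_i-\bar r\tau)_+.
$$
A standard normal variable $g_0$ satisfies $\operatorname{sign}g_0=\mathbb E[\sqrt{\pi/2}\,g_0\mid\operatorname{sign}g_0]$. Representing each sign in $W_i$ in this way, Jensen's inequality gives
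$$
\mathbb E(-W_i-\bar r\tau)_+\le\bar r\,\mathbb E(g_0-\tau)_+=\bar r\big(\varphi(\tau)-\tau\delta\big).
$$
By Chebyshev's inequality again, w.h.p. $\frac4N\sum_{i\in S}W_i\ge-2\bar rw-o(1)$ for all $S$. So the squared distance divided by $N$ is at least $Y-o(1)$.

By (7), the claimed bound holds for $\Psi_\theta(\tilde X)/N$ w.h.p. It holds in expectation because $\Psi_\theta\ge0$. ∎

### B.4. Optimizing over Types

There are $e^{o(N)}$ types, so Lemma B.1 holds for all of them at once. Together with (6) and Lemmas B.2 and B.3, this shows that, except with probability $e^{-\Omega(N)}$,
$$
Q_{\min}\ge\min_\theta\Big\{t\big(\sqrt{Y_+}-r\sqrt\alpha\big)_+^2+s^2+\|u\|^2+r^2\Big\}-C\varepsilon-o(1).
$$
For $U,V\ge0$ and $p\in(0,1)$, we have
$$
(U-V)_+^2\ge pU^2-\frac p{1-p}V^2.
$$
Indeed, if $U\ge V$, the difference is $((1-p)U-V)^2/(1-p)$. Otherwise the right side is nonpositive.

Take $p=\beta\lambda'$. By Lemma A.1(1), $1-p=\alpha'm'>0$. Hence $tp=\lambda'$ and $tp\alpha/(1-p)=(1-d)(1+\lambda')$. The expression in braces is therefore at least
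$$
4\lambda'\delta(1-\delta)+\big[\lambda'(q-s)^2+s^2\big]+\big[(1+\lambda')(\|u\|^2+dr^2)-2\lambda'\bar rw\big].
$$
The first bracket is at least $\lambda'q^2/(1+\lambda')=m'q^2$. Since $d\le2/\pi$, we have $\|u\|^2+dr^2\ge d\bar r^2$. Minimizing over $\bar r$ shows that the second bracket is at least $-\lambda'm'w^2/d$. These bounds sum to $B_\kappa(\delta)$. Choosing $\varepsilon$ small completes the proof. ∎

## C. Storage and Error Correction

### C.1. Energy Barriers (Proof for Theorem 4.2)

By (4) and Lemma A.1(3),
$$
B_0(\delta)-m\ge\lambda'm'\Big[4\delta(1-\delta)-\frac{w^2}d-\frac{d\,\nu'}{1-d}\Big].\tag{8}
$$
Under (5) this is positive. Theorem 4.1 and Lemma A.2 then give the barrier.

For the explicit bound, take $\tau=3.3$ and $d=0.012$. Then $\delta=0.0004834\ldots$ and $w^2=\frac2\pi e^{-10.89}<1.188\cdot10^{-5}$. Thus
$$
4\delta(1-\delta)>0.001932,\qquad w^2/d<0.000990.
$$
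If $\alpha\le1.064-14\beta$, then
$$
\alpha'=\frac{\alpha}{0.988}\le1.077\Big(1-\frac\beta{0.077}\Big).
$$
By (3), $x'\le0.077$, and so $\nu'\le0.077$ by Lemma A.1(2). Hence $d\nu'/(1-d)<0.000936$. Since $0.000990+0.000936<0.001932$, condition (5) holds. ∎

### C.2. Excluding Fixed Points (Proof for Theorem 4.3)

In this proof, $o(1)$ and $\sim$ refer to $\nu\to0$, uniformly over $\alpha\ge\alpha_0$ and $\delta\in[\delta_1,\nu^3]$.

**Parameters.** We have $\alpha\le1+\nu\le2$. Also $\nu\ge\alpha_0x^2/(1+x)^2$, so $x\to0$. If $d\le4\nu^2$, then $\alpha'-\alpha$ and $x'-x$ are $O(\nu^2)$ by Lemma A.1(3). Since $\Delta\ge x\ge\nu$, it follows that
$$
\lambda'\sim\lambda\to\infty,\qquad m'\to1,\qquad\nu'\sim\nu.
$$
For a standard normal $g_0$, we have $w/(2\delta)=\mathbb E[g_0\mid g_0>\tau]$. Jensen's inequality gives $e^{sw/(2\delta)}\le e^{s^2/2}/\delta$ for all $s>0$. Hence $w\le2\delta\sqrt{2\log(1/\delta)}$, and for $\delta\ge\delta_1$,
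$$
w\sqrt\nu\le2\delta\sqrt{1-\eta}.\tag{9}
$$
In particular, $2w/\sqrt\nu\le4\delta/\nu\le4\nu^2$.

**Barriers.** Take $d=w/\sqrt\nu$ in (8). By (9), for small $\nu$,
$$
B_0(\delta)-m\ge\lambda'm'\,\delta\,\big(4-4\sqrt{1-\eta}-o(1)\big)\ge\eta\delta.
$$
For $\delta=\delta_1$, this proves storage. For $\delta=\nu^3$, it gives a barrier of height at least $\eta\nu^3/2$ w.h.p.

**Fixed points between the barriers.** Let $\sigma$ be a fixed point that differs from a pattern $\xi$ on a set $S$ of size $\delta N$. Stability of neuron $i$ means $\sigma_i(R\sigma)_i\le R_{ii}$. Summing over $S$ gives
$$
Q\big(\sigma-\tfrac12\xi\big)-\tfrac14Q(\xi)=\frac{(\sigma-\xi)^\top R\sigma}N\le\frac2N\sum_{i\in S}R_{ii}.
$$
By Theorem 4.1 and Lemma A.2, this is impossible w.h.p. if $B_{1/2}(\delta)-m/4>2\lambda\delta$. Take $d=2w/\sqrt\nu$. By Lemma A.1(3) and (9),
$$
\begin{aligned}
B_{1/2}(\delta)-\frac m4-2\lambda\delta
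&\ge4\lambda'\delta(1-\delta)-2\lambda\delta-2m'\delta-\lambda'm'\Big[\frac{w^2}d+\frac{d\,\nu'}{4(1-d)}\Big]\\
&\ge\lambda\delta\big(2-2\sqrt{1-\eta}-o(1)\big)>0.
\end{aligned}
$$
For each $d$, the strict inequality persists in a neighborhood of $\delta$. By compactness, finitely many values of $d$ cover $[\delta_1,\nu^3]$ with a uniform positive margin. So w.h.p. no fixed point has distance between $\delta_1N$ and $\nu^3N$ from any pattern.

**Confinement.** By (3), $x^2=(\alpha-1)x+\beta(1+x)$. Since $x\le1$, either $\alpha-1\ge x/2$ or $\beta\ge x^2/4$. As $\alpha\le2$, both cases give
$$
a+\beta\ge x^2/24\ge\nu^2/24.\tag{10}
$$
Thus $\|R\|\le25/\nu^2$ w.h.p. By (2), a state within $\nu^{11}N$ of $\xi$ has energy at most $Q(\xi)+100\nu^{7/2}$. For small $\nu$, this is below the barrier at radius $\nu^3$. A run from this state ends at a fixed point inside that barrier, and hence within $\delta_1N$ of $\xi$. ∎

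## D. Limits of Retrieval

### D.1. Unstable Neurons (Proof for Theorem 4.4)

Let $A=I-\operatorname{diag}(R)^{-1}R$. An update of neuron $i$ takes the sign of $(A\sigma)_i$. With the notation of Lemma A.2, block inversion gives
$$
(A\xi^1)_i=\langle\Xi_i,v\rangle,\qquad v=(C_i+\beta I)^{-1}C_ie_1.
$$
The vector $v$ is independent of row $i$. We claim that, in probability,
$$
v_1\to m,\qquad\sum_{k\ge2}v_k^2\to\nu m^2,\qquad\max_{k\ge2}|v_k|\to0.
$$

The first limit follows, for every $\beta>0$, from the proof of Lemma A.2 with row $i$ deleted.

For the second, the spectral theorem shows that $v_1$ is convex in $\beta$ and that $\|v\|^2=v_1+\beta\,\partial_\beta v_1$. Derivatives of convex functions converge when the functions converge to a differentiable limit. Lemma A.1(4) now gives the claim.

For the third, let $\tilde R$ be the resolvent with row $i$ and pattern $1$ deleted. The Sherman–Morrison formula gives
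$$
|v_k|\le\big|\langle\tilde R\xi^k_{-i},\xi^1_{-i}\rangle\big|/N.
$$
The vector $\tilde R\xi^k_{-i}$ is independent of $\xi^1$ and has norm at most $t\sqrt N$. Hoeffding's inequality and a union bound give $\max_{k\ge2}|v_k|=O(t\sqrt{\log N/N})$ w.h.p.

By the central limit theorem, $\xi^1_i(A\xi^1)_i$ converges in law to $\mathcal N(m,\nu m^2)$. Let
$$
U=\{i:\ \xi^1_i(A\xi^1)_i<-m\sqrt\nu\}.
$$
The neurons are exchangeable, so $\mathbb E|U|/N\to\bar\Phi(1+\nu^{-1/2})$.

Let $\sigma$ be a nearest fixed point. Each $i\in U$ satisfies either $\sigma_i\ne\xi^1_i$ or $|(A(\sigma-\xi^1))_i|>m\sqrt\nu$. Therefore
$$
|U|\le D_N\Big(1+\frac{4\|A\|^2}{\nu m^2}\Big).
$$
Up to terms that vanish as $N\to\infty$, both $\lambda$ and the spectrum of $R$ lie in $[(b+\beta)^{-1},(a+\beta)^{-1}]$. By Lemma A.2, w.h.p.,
$$
\|A\|\le\frac{\|R-\lambda I\|}\lambda+o(1)\le\frac{b-a}{a+\beta}+o(1).
$$
Also $m\ge1/(1+b+\beta)$, so $\|A\|/m\le K+o(1)$ w.h.p. Taking expectations proves the bound.

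Finally, storage with radius $\delta$ implies $D_N\le\delta N$ w.h.p., which gives the last statement. ∎

### D.2. Sharp Asymptotics (Proof for Corollary 4.5)

Suppose $\alpha\ge\alpha_0$ and $\nu\to0$. By (3), $\beta\le x\le1$, so (10) gives $K=O(\nu^{-2})$. Theorems 4.3 and 4.4 then yield
$$
\log(1/\delta_*)\sim\frac1{2\nu}.
$$
As $t\to\infty$, equation (3) gives the following.

- For $\alpha<1$: $x\sim\beta/(1-\alpha)$ and $\nu\sim\alpha\beta^2/(1-\alpha)^3$.
- For $\alpha=1$: $x\sim\sqrt\beta$ and $\nu\sim\sqrt\beta/2$.
- For $\alpha>1$: $x\to\alpha-1$ and $\nu\to\alpha-1$.

The first two cases prove the first claim.

For the lower bound on $\alpha_*(\delta)$, fix $\eta\in(0,\frac12)$ and take $\alpha=1+(1-2\eta)/(2\log(1/\delta))$. For large $t$ we have $\nu\le(1-\eta)/(2\log(1/\delta))$. When $\delta$ is small, Theorem 4.3 gives storage with radius $\delta_1\le\delta$.

For the upper bound, suppose that a load $\alpha>1$ is stored with radius at most $\delta$. For every $t$, we have $\nu\ge\alpha-1$ and $K\le4\sqrt\alpha\,(1+b)/a$. If $\alpha\ge2$, then $K^2/\nu$ is bounded by an absolute constant. Theorem 4.4 excludes this case for small $\delta$. If $1<\alpha<2$, then $K=O((\alpha-1)^{-2})$, and Theorem 4.4 gives
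$$
\delta\ge c\,(\alpha-1)^5\,\bar\Phi\big(1+(\alpha-1)^{-1/2}\big)
$$
for an absolute constant $c>0$. The right side increases with $\alpha$, and its logarithm is $-(1+o(1))/(2(\alpha-1))$ as $\alpha\downarrow1$. Hence $\alpha-1\le(1+o(1))/(2\log(1/\delta))$. ∎

## E. Energy of Spurious States (Proof for Theorem 4.6)

Let $\eta^2=c_\alpha\delta$, where $c_\alpha\le1$ is chosen below. We work on the event $\|\Xi\|\le3\sqrt N$, which holds w.h.p.

Suppose $Q(\sigma)<t\eta^2$. By (1), some $v$ satisfies $\|v\|\le\sqrt t$ and $\|\sigma-\Xi v\|\le\eta\sqrt N$. Round its coordinates toward zero to multiples of $\eta/\sqrt N$. Split the result as $u+z$ at the level $N^{-2/5}$, as in Appendix B.1. Then
$$
\|\sigma-\Xi(u+z)\|\le4\eta\sqrt N,\tag{11}
$$
and there are $e^{o(N)}$ possibilities for $u$.

**The small coordinates have small norm.** Fix $r\ge\eta$. By a volume bound, at most $(C_\alpha r/\eta)^{\alpha N}$ grid vectors $z$ satisfy $r<\|z\|\le2r$.

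Fix such a $z$, together with $\sigma$ and $u$, and condition on the columns in the support of $u$. By the Berry–Esseen theorem, $\langle\Xi_i,z\rangle$ is within Kolmogorov distance $O(N^{-2/5}/r)$ of $\mathcal N(0,\|z\|^2)$. Hence, for large $N$,
$$
\mathbb E\exp\big(-(\sigma_i-\langle\Xi_i,u+z\rangle)^2/\eta^2\big)\le\frac{\eta}{\sqrt2\,r}+O\Big(\frac{N^{-2/5}}r\Big)\le\frac\eta r.
$$
The rows are independent, so by Markov's inequality (11) has probability at most $(e^{16}\eta/r)^N$. A union bound over $\sigma,u,z$ gives
$$
2^Ne^{o(N)}(C_\alpha r/\eta)^{\alpha N}(e^{16}\eta/r)^N.
$$
Since $\alpha<1$, this tends to zero when $r\ge L\eta$, for a constant $L=L(\alpha)\ge1$. Apply this to the finitely many values $r=2^jL\eta\le\sqrt t$. It follows that, w.h.p., every such solution of (11) has $\|z\|\le L\eta$. Therefore
$$
\|\sigma-\Xi u\|\le\eta_1\sqrt N,\qquad\eta_1=(4+3L)\eta.\tag{12}
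$$

**The large coordinates select one pattern.** From here on, $C$ denotes absolute constants. We take $c_\alpha$ small enough that $\eta_1$ is below a small absolute constant.

Let $Z$ be the Rademacher sum with coefficients $u$. By (12),
$$
\frac1N\sum_i\big(1-|\langle\Xi_i,u\rangle|\big)^2\le\eta_1^2.
$$
By Bernstein's inequality, w.h.p. this average is within $\eta_1^2$ of its mean for all $e^{o(N)}$ choices of $u$. Hence $\mathbb E(1-|Z|)^2\le2\eta_1^2$. The Cauchy–Schwarz inequality then gives $\mathbb E|Z^2-1|\le C\eta_1$.

By hypercontractivity, every polynomial $f$ of degree two in independent signs satisfies $\|f\|_2\le9\|f\|_1$. So $\mathbb E(Z^2-1)^2\le C\eta_1^2$. On the other hand,
$$
\mathbb E(Z^2-1)^2=(\|u\|^2-1)^2+2\Big(\|u\|^4-\sum_ju_j^4\Big)\ge(\|u\|^2-1)^2+2\|u\|^2\big(\|u\|^2-\|u\|_\infty^2\big).
$$
Thus $|\|u\|^2-1|\le C\eta_1$ and $\|u\|^2-\|u\|_\infty^2\le C\eta_1^2$. It follows that $u$ is within $C\eta_1$ of $\pm e_\mu$ for some $\mu$ and some sign.

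By (12), $\sigma$ is within Euclidean distance $C\eta_1\sqrt N$ of $\pm\xi^\mu$. Its Hamming distance from that vector is therefore at most $C(4+3L)^2c_\alpha\delta N$. This is less than $\delta N$ when $c_\alpha$ is small enough, which proves the theorem. ∎
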